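# GAMMA MINIMAX NONPARAMETRIC ESTIMATION OF SMOOTH FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of size $n$ is drawn from a completely unknown distribution. We estimate, under squared error loss, a real-valued function of the mean of a bounded Hilbert space valued statistic. If this function has three bounded continuous derivatives, the minimax risk exceeds that of the hardest one-parameter subfamily by at most $C/n^2$. To this accuracy the risk is given by a family of Sturm–Liouville problems, and we construct an estimator which attains it. The gamma minimax risk is determined to the same accuracy when the priors obey a convex restriction on finitely many bounded moments, subject to an interior point condition. With one more derivative and a compactness assumption we evaluate its term of order $n^{-3/2}$.

2020 *Mathematics Subject Classification*: 62C20, 62G05, 62G20.

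*Key words and phrases*: gamma minimax estimation, nonparametric estimation, second order minimaxity, least favourable family.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent observations with an unknown distribution $P$, which may be any element of the set $\mathcal P$ of all probability measures on a measurable space $(\mathcal Y,\mathcal B)$. Let $z$ be a measurable map from $\mathcal Y$ into a separable real Hilbert space $\mathcal H$. We wish to estimate the real number

$$T(P)=g(p(P)),\qquad p(P)=E_Pz(Y).$$

The following is assumed throughout.

**(A)** $|z|\le1$, and on the ball $\{|x|<2\}$ the function $g$ has three continuous Fréchet derivatives, all bounded by a constant $L$.

After rescaling, this covers smooth functions of finitely many bounded moments. It also covers functionals such as $\iint H\,dP\,dP$, where $H$ is a bounded positive definite kernel with a separable feature space.

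The risk of an estimator $d$ is $R(d,P)=E_P(d-T(P))^2$. Let $\Pi$ be the set of all priors on $\mathcal P$. For $\Gamma\subset\Pi$ the $\Gamma$-*minimax risk* is

$$r_n(\Gamma)=\inf_d\sup_{\pi\in\Gamma}E_\pi R(d,P),$$

so that $r_n(\Pi)$ is the minimax risk.

For linear $g$ the problem has an exact solution. Hodges and Lehmann (1950) found the minimax risk $1/(4(1+\sqrt n)^2)$ for the mean of a distribution on $[0,1]$. Wilczyński (2003) treated bounded vector means and classes $\Gamma$ given by a convex restriction on moments. He showed that

$$r_n(\Gamma)=\frac{V_\Gamma}{(1+\sqrt n)^2}=\frac{V_\Gamma}{n}-\frac{2V_\Gamma}{n^{3/2}}+O(n^{-2}),\tag{1}$$

where $V_\Gamma$ is the largest variance of one observation that $\Gamma$ allows. The sample mean already achieves $V_\Gamma/n$. The benefit of the minimax principle therefore lies in the later terms, which first order efficiency theory does not see. The proof of (1) uses the linearity of the posterior mean under a Dirichlet process and does not carry over to nonlinear $g$.

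In this paper we solve the nonlinear problem with an error of order $n^{-2}$. The influence function of $T$ and its variance are

$$\varphi_P(y)=\langle g'(p(P)),z(y)-p(P)\rangle,\qquad V(P)=E_P\varphi_P^2 .$$

Through every $P$ passes the *least favourable curve* $(P_t)_{t\in\mathbb R}$, defined by

$$\frac{dP_t}{dP}=\frac{e^{\langle\eta(t),z\rangle}}{E_Pe^{\langle\eta(t),z\rangle}},\qquad \eta'(t)=g'(p(P_t)),\qquad\eta(0)=0.\tag{2}$$

The right-hand side of the differential equation is a bounded Lipschitz function of $\eta$. Hence there is a unique solution on $\mathbb R$, and $(P_r)_t=P_{r+t}$. The score of this family is $\varphi_{P_t}$, and $\frac d{dt}T(P_t)=V(P_t)$.

Let $\Psi$ be the set of $\psi\in H^1(\mathbb R)$ with $\int\psi^2=1$. We prove that, for all $n$,

$$0\le r_n(\Pi)-\sup_{P\in\mathcal P,\ \psi\in\Psi}\int\Big[\frac{V(P_t)}n\psi(t)^2-\frac4{n^2}\psi'(t)^2\Big]dt\le\frac C{n^2},\tag{3}$$

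where $C$ depends only on $L$. The supremum of $V$ need not be attained, and its maximum points may be neither unique nor nondegenerate. Section 3 gives the corresponding result for moment classes $\Gamma$. Section 4 extends the second term of (1) to nonlinear functionals under additional regularity. Section 5 contains examples, one of which shows that the order of the error in (3) is sharp. Vector-valued nonlinear functionals are not considered.

The idea that a nonparametric problem is as hard as its hardest one-parameter subproblem is due to Stein (1956). It was established to first order by Koshevnik and Levit (1976), and up to constant factors for linear functionals on convex models by Donoho and Liu (1991). The curves (2) are the universal least favourable submodels of van der Laan and Gruber (2016). Differential inequalities for risks go back to Hodges and Lehmann (1951) and Brown (1971), and our lower bound is of that classical kind.

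Second order minimax risks in parametric families were connected with eigenvalue problems by Levit (1980, 1985), Bickel (1981) and Johnstone and MacGibbon (1992). Second terms for particular linear problems were found by Golubev and Levit (1996), for smooth distribution functions, and by Sudijono *et al.* (2026), for the average treatment effect. For nonlinear functionals of an unrestricted distribution less is known. Ferguson and Kuo (1994) found minimax estimators of the variance of a bounded variable for certain small $n$, and Qiu and Luedtke (2020) computed $\Gamma$-minimax estimators numerically.

The new part of the present paper is the upper bound. On each curve an optimal correction to the plug-in estimator solves a Riccati inequality. But the empirical measure does not lie on the curve through the true distribution, so the solutions on all the curves must be fitted together. We show that the average of a forward and a backward solution satisfies the inequality with enough room to pay for its irregularity across curves.

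## 2. Minimax estimate

With a view to Section 3, we compare $nR(d,P)$ with a prescribed function $B(P)=h(p(P))$. Here $h$ is twice continuously differentiable on $\{|x|<2\}$, and $h,h',h''$ are bounded by $L$. Put $F=V-B$ and

$$\lambda_n(B)=\sup_{P\in\mathcal P,\ \psi\in\Psi}\int\Big[F(P_t)\psi(t)^2-\frac4n\psi'(t)^2\Big]dt.$$

In this section $C$ and the constants in $O(\cdot)$ depend only on $L$.

Let $U_P(t)=n(\lambda_n(B)-F(P_t))$. Then $|U_P|\le Cn$, and the definition of $\lambda_n(B)$ gives

$$\int(4f'^2+U_Pf^2)\ge0\qquad\text{for all }P\in\mathcal P,\ f\in H^1(\mathbb R).\tag{4}$$

Let $\omega(t)=Ke^{c|t|}$, with positive constants $c,K$ to be fixed below. On the space $\mathcal E$ of functions $f\in H^1(\mathbb R)$ with $\int\omega f^2<\infty$ consider the quadratic form

$$q_P(f)=\int\big[4f'^2+(U_P+\omega)f^2\big]\ \ge\ \int\omega f^2.\tag{5}$$

It makes $\mathcal E$ a Hilbert space, so it has a unique minimizer $\psi_P$ subject to $\psi_P(0)=1$. On each half-line,

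$$4\psi_P''=(U_P+\omega)\psi_P.\tag{6}$$

Define

$$b(P)=\psi_P'(0+)+\psi_P'(0-),\qquad \tau(P)=E_P\,g''(p(P))\big(z-p(P),\,z-p(P)\big).$$

With $\hat P_n$ denoting the empirical measure, our estimator is

$$d_B=T(\hat P_n)-\frac{\tau(\hat P_n)}{2n}+\frac{b(\hat P_n)}n.\tag{7}$$

The second term is the usual bias correction. The third takes the place of the Hodges–Lehmann shrinkage.

**THEOREM 1.** *Assume* (A), *and let $B$ be as above. There are constants $c,K,C$, depending only on $L$, such that the following holds for every $n\ge1$.*

(a) *For every estimator $d$, every $P\in\mathcal P$ and every $\psi\in\Psi$,*

$$\int nR(d,P_t)\psi(t)^2dt\ge\int\Big[V(P_t)\psi(t)^2-\frac4n\psi'(t)^2\Big]dt.$$

(b) *For every $P\in\mathcal P$,* $\ nR(d_B,P)\le B(P)+\lambda_n(B)+C/n$.

*Consequently,*

$$\lambda_n(B)\le\inf_d\sup_P\{nR(d,P)-B(P)\}\le\lambda_n(B)+C/n.$$

*For $B=0$ we obtain* (3), *and also*

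$$0\le r_n(\Pi)-\sup_{P}\inf_d\sup_{t}R(d,P_t)\le C/n^2.$$

We need two lemmas. The first controls the dependence of a curve on its starting point. For a finite signed measure $\zeta$ put

$$\|\zeta\|^2=\sum_{j\ge0}4^{-j}\Big|\int z^{\otimes j}d\zeta\Big|^2,$$

with Hilbert tensor norms on the right. This is a Hilbertian seminorm, and $\|P-P'\|\le3$ for $P,P'\in\mathcal P$.

**LEMMA 1.** *There are $c,C_1>0$, depending only on $L$, such that for $P,P'\in\mathcal P$, $\zeta=P'-P$, $x\in[0,1]$ and $t\in\mathbb R$,*

$$\Big|\frac{\partial^l}{\partial x^l}F\big((P+x\zeta)_t\big)\Big|\le C_1e^{c|t|}\|\zeta\|^l,\qquad l=1,2.$$

*For measures $P$ carried by a fixed finite set, $F(P_t)$ is a $C^2$ function of the weights.*

*Proof.* Expanding the exponential gives

$$\Big|\int e^{\langle\eta,z\rangle}z^{\otimes j}d\zeta\Big|\le2^je^{2|\eta|}\|\zeta\|.\tag{8}$$

For $j=1,2$ let

$$M_j(\eta,x)=\frac{\int e^{\langle\eta,z\rangle}z^{\otimes j}\,d(P+x\zeta)}{\int e^{\langle\eta,z\rangle}\,d(P+x\zeta)}.$$

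Consider its partial derivatives of order at most two. Those taken only in $\eta$ are joint cumulants of bounded variables, so they are bounded by absolute constants. The denominator is at least $e^{-|\eta|}$. Hence, by (8), those taken $l\ge1$ times in $x$ are at most $Ce^{C|\eta|}\|\zeta\|^l$.

The curve through $P+x\zeta$ is given by $\partial_t\eta=g'(M_1(\eta,x))$, and $|\eta|\le L|t|$. Differentiating this equation $l$ times in $x$, first for $l=1$ and then for $l=2$, we get

$$|\partial_t\partial_x^l\eta|\le C|\partial_x^l\eta|+Ce^{C|t|}\|\zeta\|^l.$$

At each step Gronwall's inequality yields $|\partial_x^l\eta|\le Ce^{C|t|}\|\zeta\|^l$. Finally,

$$F=\langle g'(M_1)\otimes g'(M_1),\,M_2-M_1\otimes M_1\rangle-h(M_1)\tag{9}$$

has bounded first and second derivatives in $(M_1,M_2)$, and the chain rule gives the bound. The last assertion is the usual smooth dependence of solutions on parameters. ∎

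We take this $c$, and $K=100C_1$, in the definition of $\omega$.

Let $q_P^+$ and $q_P^-$ be the parts of the integral $q_P$ over $t>0$ and $t<0$. Put

$$m_\pm(P)=q_P^\pm(\psi_P),\qquad s(P)=q_P(\psi_P)=m_+(P)+m_-(P).$$

Integration by parts and (6) give $m_\pm=\mp4\psi_P'(0\pm)$. Thus

$$b=\tfrac14(m_--m_+),\qquad 2\psi_P'(0+)^2+2\psi_P'(0-)^2=b^2+s^2/16.\tag{10}$$

The two halves of a function in $\mathcal E$ can be varied separately, so $\psi_P$ minimizes each of $q_P^\pm$ subject to $f(0)=1$. The trial function $(1-\sqrt n|t|)_+$ shows that $m_\pm\le C\sqrt n$. Since $s\ge0$, it follows that

$$|b(P)|+s(P)\le C\sqrt n.\tag{11}$$

The second lemma is the main step. It says that deleting observations changes $b$ almost additively, with a total error of order $s$, while the Riccati inequality holds with a margin of order $s^2$.

**LEMMA 2.** *Let $n\ge4$ and $N\in\{n,n+1\}$. Let $S$ be the empirical measure of points $y_1,\dots,y_N$, and write $b=b(S)$, $s=s(S)$, $\varphi_i=\varphi_S(y_i)$. For a set $I$ of one or two indices let $S^I$ be the empirical measure of the remaining points. Then*

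$$s(S^I)\le2s,\qquad|b(S^I)-b|\le s/16.\tag{12}$$

*Moreover, there are numbers $e_i$ and $\rho_i\ge0$ such that, for all such $I$,*

$$\Big|b(S^I)-b-\sum_{i\in I}e_i\Big|\le\sum_{i\in I}\rho_i,\qquad\sum_{i=1}^Ne_i=0,\qquad\sum_{i=1}^N\rho_i\le Cs,\tag{13}$$

$$-2\sum_{i=1}^N\varphi_ie_i=U_S(0)-b^2-\frac{s^2}{16}+O(1+s).\tag{14}$$

*Proof.* Write $q=q_S$ and $\psi=\psi_S$. For a function $G$ on $\mathbb R$ let

$$\|G\|_*=\sup\Big\{\Big|\int Gf\Big|:\ f\in\mathcal E,\ q(f)\le1\Big\}.$$

This dual norm is Hilbertian. By (5), $|v|\le\theta\omega$ implies $\|v\psi\|_*\le\theta\sqrt s$.

*Step 1: perturbation of the minimizer.* Suppose that $P'\in\mathcal P$ and that $v=U_{P'}-U_S$ satisfies $|v|\le\omega/8$. Then $\frac78q\le q_{P'}\le\frac98q$. If $f(0)=0$, then $f$ is $q$-orthogonal to $\psi$, so

$$q_{P'}(\psi+f)=q_{P'}(\psi)+2\int v\psi f+q_{P'}(f)\ge q_{P'}(\psi)-2\|v\psi\|_*^2.$$

The two numbers $q_{P'}^\pm(\psi)-m_\pm(P')$ are nonnegative, and we have just bounded their sum by $2\|v\psi\|_*^2$. The same bound therefore holds for the absolute value of their difference. By (10),

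$$\Big|b(P')-b+\frac14\int\operatorname{sgn}(t)\,v\psi^2\Big|\le\frac12\|v\psi\|_*^2.\tag{15}$$

Together with Lemma 1 this shows that $b(S)$ is continuous in $z(y_1),\dots,z(y_N)$, so (7) is measurable.

Now

$$S^I-S=-\frac1{N-|I|}\sum_{i\in I}(\delta_{y_i}-S),$$

whence $\|S^I-S\|\le12/n$. By Lemma 1 and the choice of $K$, we may take $P'=S^I$ above. This gives $s(S^I)\le\frac98s$ and $|b(S^I)-b|\le s/32+s/128$, which proves (12).

Let $u_i(t)$ be the derivative of $P\mapsto F(P_t)$ at $S$ in the direction $\delta_{y_i}-S$. Then $\sum_iu_i=0$. Lemma 1 gives $|u_i|\le C\omega$ and

$$U_{S^I}-U_S=\sum_{i\in I}u_i+O(\omega/n).$$

By (15), the first two relations in (13) hold with

$$e_i=-\frac14\int\operatorname{sgn}(t)\,u_i\psi^2,\qquad\rho_i=C\big(\|u_i\psi\|_*^2+s/n\big).$$

*Step 2: the sum of the $\rho_i$.* We use (4) on the neighbouring curves, in the manner of Glaeser's (1963) bound for the gradient of a nonnegative function. Let $\varepsilon_1,\dots,\varepsilon_N$ be independent symmetric signs, and put

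$$\zeta=\frac1{2N}\sum_i\varepsilon_i(\delta_{y_i}-S).$$

Both $S+\zeta$ and $S-\zeta$ are probability measures. By Lemma 1,

$$U_{S\pm\zeta}=U_S\mp\frac n{2N}\sum_i\varepsilon_iu_i+O(n\|\zeta\|^2\omega).$$

Applying (4) to both measures and using (5), we obtain

$$\Big|\int\sum_i\varepsilon_iu_i\,f^2\Big|\le C(1+n\|\zeta\|^2)\,q(f),\qquad f\in\mathcal E.$$

By polarization, $\|\sum_i\varepsilon_iu_i\psi\|_*\le C(1+n\|\zeta\|^2)\sqrt s$. We square this and average over the signs. Since $\|\cdot\|$ is Hilbertian, $E\|\zeta\|^4\le C/n^2$. Since $\|\cdot\|_*$ is Hilbertian, the result is

$$\sum_i\|u_i\psi\|_*^2\le Cs.$$

This completes (13).

*Step 3: the Riccati relation.* The velocity of $r\mapsto S_r$ at $r=0$ is $N^{-1}\sum_i\varphi_i(\delta_{y_i}-S)$. Differentiating the identity $F((S_r)_t)=F(S_{r+t})$ in $r$ gives $\sum_i\varphi_iu_i=-(N/n)U_S'$. Hence

$$-2\sum_i\varphi_ie_i=-\frac N{2n}\int\operatorname{sgn}(t)\,U_S'\psi^2.$$

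By (6), the function $(U_S+\omega)\psi^2-4\psi'^2$ has derivative $(U_S'+\omega')\psi^2$ on each half-line. It is integrable together with its derivative, so it tends to zero at infinity. Using (10) and $\operatorname{sgn}(t)\,\omega'=c\omega$, we find

$$-\frac12\int\operatorname{sgn}(t)\,U_S'\psi^2=U_S(0)+K-b^2-\frac{s^2}{16}+\frac c2\int\omega\psi^2.$$

The last integral is at most $s$. By (11) the whole right-hand side is $O(n)$, so the factor $N/n$ changes it by $O(1)$. This proves (14). ∎

*Proof of Theorem 1.* (a) If $\beta$ is a $C^1$ function with $\beta$ and $\beta'$ bounded, then

$$\int(2\beta'+\beta^2)\psi^2+4\int\psi'^2=\int(\beta\psi-2\psi')^2\ge0.\tag{16}$$

We may assume $d$ bounded, because truncating it to $[\inf T,\sup T]$ does not increase the risk. Let $\beta(t)=nE_{P_t}(d-T(P_t))$ and $X=\sum_i\varphi_{P_t}(Y_i)$. Then $E_{P_t}X^2=nV(P_t)$ and $E_{P_t}(dX)=V(P_t)+\beta'(t)/n$. Expanding

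$$E_{P_t}\big(n(d-T(P_t))-\beta(t)-X\big)^2\ge0$$

gives $n^2R(d,P_t)\ge nV(P_t)+2\beta'(t)+\beta(t)^2$. Now (a) follows from (16).

(b) For $n\le3$ it suffices to enlarge $C$, so let $n\ge4$. We shall express the risk, up to a controlled error, as the expectation of a function of $n+1$ observations, and bound that function by Lemma 2.

Fix $P$ and let $Y_{n+1}$ be a further observation. Put $S=\hat P_{n+1}$, $S^i=S^{\{i\}}$, $b=b(S)$, $s=s(S)$ and $\hat b=b(\hat P_n)$. Write $p=p(P)$, $\tau=\tau(P)$ and $\Delta=p(\hat P_n)-p$. We use the standard bounds $E|\Delta|^j\le Cn^{-j/2}$ for $j\le6$. Because $g''$ is Lipschitz, both $\tau(\hat P_n)-\tau$ and $\tau(S)-\tau$ are $O(n^{-1/2})$ in $L^2$.

Let $\hat T=T(\hat P_n)-\tau(\hat P_n)/(2n)$. Then

$$n^2R(d_B,P)=n^2E(\hat T-T(P))^2+2nE\big[(\hat T-T(P))\hat b\big]+E\hat b^2.\tag{17}$$

*The first term.* Up to a remainder of order $n^{-3/2}$ in $L^2$,

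$$\hat T-T(P)=\langle g'(p),\Delta\rangle+\tfrac12g''(p)(\Delta,\Delta)-\frac\tau{2n}.$$

The linear term is centred and has variance $V(P)/n$. By independence, its product with the quadratic term has expectation $O(n^{-2})$. Therefore

$$n^2E(\hat T-T(P))^2=nV(P)+O(1).\tag{18}$$

*The third term.* By exchangeability, $E\hat b^2$ is the expected average of the $b(S^i)^2$. By (13) the average of the differences $b(S^i)-b$ is $O(s/n)$. So (11) and (12) give

$$E\hat b^2\le E(b^2+s^2/256)+C.\tag{19}$$

*The second term.* Taylor's formula at $p(\hat P_n)$ gives

$$T(\hat P_n)-T(P)=-\int\varphi_{\hat P_n}dP-\tfrac12g''(p)(\Delta,\Delta)+O(|\Delta|^3).$$

In view of (11), the second term of (17) equals $A_1-A_2-\tau E\hat b+O(1)$, where

$$A_1=-2nE\big[\varphi_{\hat P_n}(Y_{n+1})\hat b\big],\qquad A_2=nE\big[g''(p)(\Delta,\Delta)\hat b\big].$$

Let $x_i=z(Y_i)-p(S)$ and $\varphi_i=\varphi_S(Y_i)$. Then $p(S^i)=p(S)-x_i/n$, and

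$$\frac n{n+1}\varphi_{S^i}(Y_i)=\langle g'(p(S)-x_i/n),x_i\rangle=\varphi_i-\frac1ng''(p(S))(x_i,x_i)+O(n^{-2}).$$

By exchangeability, (11) and (12),

$$A_1=-2E\sum_{i=1}^{n+1}\varphi_ib(S^i)+2E[\tau(S)b]+O(1+Es).$$

The same two bounds give $E[\tau(S)b]=\tau E\hat b+O(1+Es)$. Since $\sum_i\varphi_i=0$ and $|\varphi_i|\le C$, relations (13) and (14) now yield

$$A_1=E\Big[U_S(0)-b^2-\frac{s^2}{16}\Big]+2\tau E\hat b+O(1+Es).\tag{20}$$

For $A_2$ let $H_{ij}=g''(p)(z(Y_i)-p,z(Y_j)-p)$, so that $A_2=n^{-1}\sum_{i,j\le n}E[H_{ij}\hat b]$. By (11) the diagonal terms contribute $\tau E\hat b+O(1)$. For $i\ne j$ the variable $H_{ij}$ is orthogonal to every function of the sample which does not involve both $Y_i$ and $Y_j$. Thus

$$E[H_{ij}\hat b]=E\Big[H_{ij}\big(b(\hat P_n)-b(\hat P_n^{\{i\}})-b(\hat P_n^{\{j\}})+b(\hat P_n^{\{i,j\}})\big)\Big].$$

By (13) with $N=n$, the second difference is at most $2(\rho_i+\rho_j)$ in absolute value. The off-diagonal terms therefore contribute $O(Es(\hat P_n))$, which is $O(Es)$ by (12). Hence

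$$A_2=\tau E\hat b+O(1+Es).\tag{21}$$

We insert (18)–(21) into (17). The terms with $\tau E\hat b$ cancel, as do those with $b^2$, and we are left with

$$n^2R(d_B,P)\le nV(P)+EU_S(0)+E\Big[C(1+s)-\frac{s^2}{32}\Big].$$

The expression in brackets is bounded above by a constant. By (9), $F(S)$ is a function with bounded second derivative of an average of bounded independent Hilbert space valued variables. So $EF(S)=F(P)+O(1/n)$, that is,

$$EU_S(0)=n\big(\lambda_n(B)+B(P)-V(P)\big)+O(1).$$

This proves (b). The remaining assertions follow at once from (a) and (b). ∎

The choice of $b$ has analogues in analysis. Without the weight $\omega$, it would be the logarithmic derivative of the diagonal Green function of a Sturm–Liouville operator. Combining forward and backward constructions to gain regularity is also the idea behind Bernard's (2007) subsolutions of Hamilton–Jacobi equations.

## 3. Gamma minimax estimate

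Let $w:\mathcal Y\to\mathbb R^k$ be bounded and measurable, and let $\mathcal M=\{E_Pw:P\in\mathcal P\}$. We consider

$$\Gamma=\{\pi\in\Pi:\ \nu(\pi)\in\mathcal G\},\qquad\nu(\pi)=E_\pi E_Pw,$$

under the following assumption.

**(G)** $\mathcal G\subset\mathbb R^k$ is convex and meets the interior of $\mathcal M$.

The classes of Wilczyński (2003) have this form, with $w$ made up of $z$ and a quadratic form in $z$. In his linear problem no interior point is needed.

Take finitely many $P^j\in\mathcal P$ and $\psi_j\in\Psi$, and probabilities $\alpha_j$. A *curve prior* chooses $j$ with probability $\alpha_j$, draws $t$ from the density $\psi_j^2$, and returns $P_t^j$. Define

$$\Lambda_n=\sup\sum_j\alpha_j\int\Big[V(P_t^j)\psi_j(t)^2-\frac4n\psi_j'(t)^2\Big]dt,\tag{22}$$

where the supremum is over all such data for which the curve prior belongs to $\Gamma$. For $a\in\mathbb R^k$ put

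$$B_a(P)=a^TE_Pw,\qquad\sigma(a)=\sup_{x\in\mathcal G\cap\mathcal M}a^Tx.$$

Theorem 1 applies to $B_a$ once $w$ is adjoined to $z$ and the result is rescaled. This does not alter the curves.

**THEOREM 2.** *Assume* (A) *and* (G). *Then*

$$\Lambda_n=\min_{a\in\mathbb R^k}\{\sigma(a)+\lambda_n(B_a)\}.\tag{23}$$

*Let $a_n$ attain this minimum, and let $d_\Gamma$ be the estimator* (7) *with $B=B_{a_n}$. Then the sequence $(a_n)$ is bounded, and for a constant $C$ independent of $n$,*

$$\frac{\Lambda_n}n\le r_n(\Gamma)\le\sup_{\pi\in\Gamma}E_\pi R(d_\Gamma,P)\le\frac{\Lambda_n}n+\frac C{n^2}.$$

*Proof.* We use the following case of Fenchel's duality theorem (Rockafellar (1970), Theorem 31.1). Suppose that $f$ is a finite concave function, bounded above, on a convex set $\mathcal M_0$ with $\operatorname{int}\mathcal M\subset\mathcal M_0\subset\mathcal M$. Then, under (G),

$$\sup_{\mathcal G\cap\mathcal M_0}f=\min_a\Big\{\sigma(a)+\sup_{x\in\mathcal M_0}\big(f(x)-a^Tx\big)\Big\}.\tag{24}$$

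Let $\mathcal M_0$ be the set of values of $\nu$ on curve priors. It is convex. It is also dense in $\mathcal M$, because $\psi^2$ may be concentrated near zero. Hence it contains $\operatorname{int}\mathcal M$.

For $x\in\mathcal M_0$ let $f_n(x)$ be the supremum of the sum in (22) over curve priors with $\nu=x$. This function is concave, and $f_1\le f_n\le\sup V$. Moreover, $\sup_x(f_n(x)-a^Tx)=\lambda_n(B_a)$. So (24) gives (23).

Choose $x_0\in\mathcal G$ and a closed ball about $x_0$, of radius $\delta>0$, contained in $\operatorname{int}\mathcal M$. The concave function $f_1$ is bounded below on this ball, say by $-C_0$. Taking $x=x_0-\delta a_n/|a_n|$ when $a_n\ne0$, we get

$$\sup V\ge\Lambda_n\ge a_n^Tx_0+f_n(x)-a_n^Tx\ge\delta|a_n|-C_0.$$

Thus $(a_n)$ is bounded, and Theorem 1(b) holds for $B_{a_n}$ with constants independent of $n$. Integrating it with respect to $\pi\in\Gamma$ gives

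$$nE_\pi R(d_\Gamma,P)\le\sigma(a_n)+\lambda_n(B_{a_n})+C/n=\Lambda_n+C/n.$$

The lower bound is Theorem 1(a), averaged over $j$. ∎

## 4. The term of order $n^{-3/2}$

For $a\in\mathbb R^k$ define

$$\kappa_a(P)=\Big(-2\,\frac{d^2}{dt^2}(V-B_a)(P_t)\Big|_{t=0}\Big)_+^{1/2},\qquad J(a)=\sigma(a)+\sup_P(V-B_a)(P).$$

Let $V_\Gamma=\sup_{\pi\in\Gamma}E_\pi V$. Denote by $\Gamma_0$ the set of priors in $\Gamma$ attaining this supremum, and by $\mathcal A$ the set of minimizers of $J$.

**THEOREM 3.** *Assume* (A), *and suppose that $g$ also has a bounded continuous fourth derivative.*

(a) *The minimax risk satisfies*

$$r_n(\Pi)=\sup_P\Big\{\frac{V(P)}n-\frac{\kappa_0(P)}{n^{3/2}}\Big\}+O(n^{-8/5}).$$

(b) *Suppose further that* (G) *holds, $\mathcal G$ is closed, $\mathcal Y$ is a compact metric space with its Borel sets, and $z,w$ are continuous. Then*

$$r_n(\Gamma)=\frac{V_\Gamma}n-\frac{\kappa_\Gamma}{n^{3/2}}+o(n^{-3/2}),\qquad\kappa_\Gamma=\max_{a\in\mathcal A}\min_{\pi\in\Gamma_0}E_\pi\kappa_a.$$

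*Proof.* We first show that, uniformly for $a$ in bounded sets,

$$\lambda_n(B_a)=\sup_P\big\{V-B_a-n^{-1/2}\kappa_a\big\}(P)+O(n^{-3/5}).\tag{25}$$

This is an elementary form of Melin's (1971) inequality. Fix $P$ and let $f(t)=(V-B_a)(P_t)$. For any bounded function $X$ on $\mathcal Y$ we have $\frac d{dt}E_{P_t}X=E_{P_t}(X\varphi_{P_t})$. Together with (9), this shows that the first three derivatives of $f$ are bounded uniformly in $P$.

For the lower bound write $\kappa=\kappa_a(P)$, and let $\psi^2$ be the centred normal density with variance $v=2\big(n(\kappa^2+n^{-1/5})\big)^{-1/2}$. Then

$$\int\Big(f\psi^2-\frac4n\psi'^2\Big)\ge f(0)-\frac{\kappa^2v}4-\frac1{nv}-Cv^{3/2}\ge f(0)-\frac\kappa{\sqrt n}-Cn^{-3/5}.$$

For the upper bound take any $\psi\in\Psi$ and put $\ell=n^{-1/5}$. Choose a smooth $\chi$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\chi(t-j)^2=1$. The functions $\psi_j(t)=\psi(t)\chi(t/\ell-j)$ satisfy

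$$\sum_j\psi_j^2=\psi^2,\qquad\sum_j\int\psi_j'^2\le\int\psi'^2+C\ell^{-2}.$$

Let $t_j$ maximize $f$ on $[(j-1)\ell,(j+1)\ell]$, and let $\kappa^{(j)}=\kappa_a(P_{t_j})$. On this interval $f'(t_j)(t-t_j)\le0$, so

$$f(t)\le f(t_j)-\tfrac14(\kappa^{(j)})^2(t-t_j)^2+C\ell^3.$$

Heisenberg's inequality $4\int(t-t_j)^2\psi_j^2\int\psi_j'^2\ge(\int\psi_j^2)^2$ now gives

$$\int\Big(f\psi_j^2-\frac4n\psi_j'^2\Big)\le\Big(f(t_j)-\frac{\kappa^{(j)}}{\sqrt n}+C\ell^3\Big)\int\psi_j^2.$$

Summing over $j$ proves (25). Part (a) follows from Theorem 1.

Under the assumptions of (b), the sets $\mathcal P$ and $\Gamma$ are weakly compact, $V$ is continuous, and $\kappa_a(P)$ is jointly continuous in $(a,P)$. For a continuous function $G$ on $\mathcal P$, apply (24) to $x\mapsto\sup\{E_\pi G:\nu(\pi)=x\}$. This gives

$$\max_{\pi\in\Gamma}E_\pi G=\min_a\big\{\sigma(a)+\max_P(G-B_a)\big\}.\tag{26}$$

In particular $\min J=V_\Gamma$. The function $J$ is continuous and, by (G), tends to infinity with $|a|$. So $\mathcal A$, like $\Gamma_0$, is nonempty and compact. By Theorem 2 it remains to prove that $\sqrt n(V_\Gamma-\Lambda_n)\to\kappa_\Gamma$.

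By (23) and (25), $J(a_n)=\Lambda_n+O(n^{-1/2})$, while $\Lambda_n\le V_\Gamma$. Thus every cluster point $a$ of $(a_n)$ lies in $\mathcal A$. Along a subsequence converging to $a$, and for every $\pi\in\Gamma_0$,

$$\Lambda_n\ge\sigma(a_n)+E_\pi\big(V-B_{a_n}-n^{-1/2}\kappa_{a_n}\big)-O(n^{-3/5})\ge V_\Gamma-n^{-1/2}E_\pi\kappa_a-o(n^{-1/2}).$$

Hence $\limsup\sqrt n(V_\Gamma-\Lambda_n)\le\kappa_\Gamma$.

Conversely, let $a\in\mathcal A$ attain the maximum defining $\kappa_\Gamma$, and let $\varepsilon>0$. As $\delta\downarrow0$, all cluster points of maximizers of $E_\pi(V-\delta\kappa_a)$ over $\Gamma$ lie in $\Gamma_0$. So for some $\delta>0$,

$$\max_{\pi\in\Gamma}E_\pi(V-\delta\kappa_a)\le V_\Gamma-\delta(\kappa_\Gamma-\varepsilon).$$

Let $a'$ attain the minimum in (26) for $G=V-\delta\kappa_a$. For large $n$ put $\theta=1/(\delta\sqrt n)$ and $\tilde a_n=(1-\theta)a+\theta a'$. By convexity,

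$$\sigma(\tilde a_n)+\max_P\big(V-B_{\tilde a_n}-n^{-1/2}\kappa_a\big)\le V_\Gamma-n^{-1/2}(\kappa_\Gamma-\varepsilon).$$

Since $\kappa_{\tilde a_n}\to\kappa_a$ uniformly, (23) and (25) give $\liminf\sqrt n(V_\Gamma-\Lambda_n)\ge\kappa_\Gamma-\varepsilon$. ∎

## 5. Examples

**EXAMPLE 1** (mean and variance). Suppose that, for constants $\gamma,r>0$ and $\theta_0$,

$$V(P)\le\gamma\big(r^2-(T(P)-\theta_0)^2\big)\quad\text{for all }P,$$

with equality along some nonconstant curve. Let $\alpha>0$ solve $\alpha^2=\gamma(n-2\alpha)$, and put $\beta(t)=-\alpha(T(P_t)-\theta_0)$. On every curve,

$$nV+2\beta'+\beta^2=(n-2\alpha)V+\alpha^2(T-\theta_0)^2\le\alpha^2r^2.$$

By (16), $n\lambda_n(0)\le\alpha^2r^2$. On the extremal curve $T(P_t)-\theta_0\to\pm r$ as $t\to\pm\infty$, and the choice $\psi^2\propto\exp\int\beta$ gives equality. Therefore

$$\frac{\lambda_n(0)}n=\frac{\gamma r^2}{(\sqrt\gamma+\sqrt{n+\gamma})^2}.\tag{27}$$

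For the mean of a distribution on $[0,1]$ we have $\gamma=1$ and $r=1/2$, and (27) equals $1/(4(1+\sqrt{n+1})^2)$. The exact minimax risk $1/(4(1+\sqrt n)^2)$ is larger by $(1+o(1))/(4n^2)$. So the order of the error in (3) cannot be improved.

For the variance $T$ of a distribution on $[0,1]$, take independent $Y,Y'$ with law $P$. Then

$$V+4T^2=\tfrac12E(Y-Y')^4\le\tfrac12E(Y-Y')^2=T,$$

with equality for Bernoulli laws. Thus $\gamma=4$ and $r=1/8$, and

$$r_n(\Pi)=\frac1{16(2+\sqrt{n+4})^2}+O(n^{-2})=\frac1{16n}-\frac1{4n^{3/2}}+O(n^{-2}).$$

**EXAMPLE 2** (variance with a known prior mean). Let $T$ again be the variance on $[0,1]$. Let $\Gamma$ consist of the priors with $E_\pi E_PY=\mu$, where $0<\mu<\mu_0=(1-2^{-1/2})/2$.

For the Bernoulli law with mean $x$ we have $V=v(x)=x(1-x)(1-2x)^2$. The function $v$ is increasing and strictly concave on $[0,\mu_0]$, and $v(\mu_0)=1/16=\max V$. For any law with mean $x\le\mu_0$, the inequalities $V\le T-4T^2$ and $T\le x(1-x)$ give $V\le v(x)$, with equality only for the Bernoulli law.

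It follows that the tangent to $v$ at $\mu$, evaluated at $E_PY$, majorizes $V(P)$ and touches it only at the Bernoulli law with mean $\mu$. Hence $\Gamma_0$ consists of the point mass at that law, and $\mathcal A=\{v'(\mu)\}$. Along the curve through it, $x'=x(1-x)(1-2x)$. With $\xi=\mu(1-\mu)$ we have $v''(\mu)=48\xi-10$, and Theorem 3(b) gives

$$r_n(\Gamma)=\frac{\xi(1-4\xi)}n-\frac{\xi(1-2\mu)\sqrt{20-96\xi}}{n^{3/2}}+o(n^{-3/2}).$$

**EXAMPLE 3** (Simpson's index). Let $\mathcal Y=\mathbb N$ and $T(P)=\sum_yP(y)^2$. Here $z(y)$ is the $y$th unit vector of $\ell^2$ and $g(x)=|x|^2$. Put $\Sigma_j=\sum_yP(y)^j$ and $x=\max_yP(y)$. Then

$$V=4(\Sigma_3-\Sigma_2^2)\le4\Sigma_2(x-\Sigma_2)\le4\Sigma_2(\Sigma_2^{1/2}-\Sigma_2)\le\frac{27}{64}.$$

The bound is not attained. It is approached by one atom of mass $3/4$ together with many small atoms. Conversely, $V\to27/64$ forces $\Sigma_2\to9/16$ and $x\to3/4$, and hence $\Sigma_j\to(3/4)^j$ for all $j\ge2$.

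Along the curves, $\Sigma_j'=2j(\Sigma_{j+1}-\Sigma_j\Sigma_2)$, so $d^2V/dt^2$ is a polynomial in finitely many $\Sigma_j$. Its limit can therefore be computed by setting $\Sigma_j=x^j$, $V=4x^3(1-x)$ and $x'=2x^2(1-x)$ at $x=3/4$. The limit is $-9(9/32)^2$. By Theorem 3(a),

$$r_n(\Pi)=\frac{27}{64\,n}-\frac{27\sqrt2}{32\,n^{3/2}}+o(n^{-3/2}).$$
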